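# The Worst-Case Approximation Error of Conditionally Log-Concave Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Conditionally strongly log-concave (CSLC) models write a density as a free coarse marginal of dimension $h$ times $J$ strongly log-concave conditionals, along orthogonal projectors that may be tailored to the target. We determine their worst-case accuracy for targets on $\mathbb R^d$ with energy Hessian bounded by $L$ and average variance at most $\kappa/L$. For fixed $\varepsilon>0$, large $d$ and $\kappa$, and $h\le(1-\varepsilon)d$, we construct a target whose Kullback-Leibler divergence from every such model is at least
$$(1-\varepsilon)\,\frac{d-h}{2m_J}\,\log\kappa .$$
Here $m_J=1,\ e,\ e^2-e,\dots$ is the expected number of uniform variables on $[0,1]$ needed for their sum to exceed $J-1$. An upper bound with the same constant holds up to an additive $\log\kappa$, so the constant is optimal when $J=o(d)$. Under the same assumptions, some target is at total variation distance at least $1-\varepsilon$ from all such models, with any number of factors.

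## 1. Introduction

Guth, Lempereur, Bruna and Mallat (2023) obtain learning and sampling guarantees for distributions that split into strongly log-concave conditionals along nested orthogonal projections. Their bounds contain an approximation term, which is small only if suitable projectors exist. They leave this existence problem open in general. They also give a planar example which is not conditionally log-concave in the canonical basis but becomes so after a rotation. A limitation of the approach must therefore hold in all bases at once, and for factors that depend arbitrarily on the conditioning variables. This paper proves such a limitation and shows that it is sharp.

**Log-concave factorizations.** Guth et al. (2023) prove conditional log-concavity in directions where a quadratic energy dominates a potential with bounded Hessian. Lempereur and Mallat (2024) study related factorizations through log-Sobolev constants. Wainwright (2026) reduces multimodal sampling to strongly log-concave steps by adding noise variables, which orthogonal factorizations do not have. We know of no earlier lower bound on the distance to the CSLC class that holds for all projectors.

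**Rotations and Gaussian approximation.** Koehler et al. (2021) use Gaussian mixtures to prove depth lower bounds for normalizing flows with a limited number of parameters per layer. Draxler et al. (2023) bound the convergence rate of Gaussianization with random rotations, for Gaussian targets. In our setting the factors are nonparametric and the rotation is optimized. On the positive side, Reeves and Pfister (2016) and Reeves (2017) show that successive random measurements of an i.i.d. signal are nearly conditionally Gaussian, with a total error sublinear in $d$. Our sharpness proof follows their scheme of revealing one random direction at a time.

**Mixtures that collapse at a hidden scale.** Our examples superpose a wide Gaussian and exponentially many narrow ones. As coordinates are revealed, the conditional distribution stays wide and then abruptly collapses onto one narrow component. Biroli et al. (2024) describe a similar collapse in diffusion models. We choose the mixture weights so that the time of collapse is random, with nearly the same law in every basis. A log-concave factor cannot follow the collapse, and loses about $\frac12\log\kappa$ for each coordinate that remains in its block.

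Section 2 states the results and Section 3 describes the construction. The contributions are:

- A Kullback-Leibler lower bound over all projectors, block sizes and log-concave factors, for large $d$ and $\kappa$ and $h\le(1-\varepsilon)d$. Its constant is asymptotically optimal for every $J=o(d)$.
- In the same regime, a target with bounded Hessian that is nearly singular to all conditionally log-concave models.

## 2. Approximation by Conditionally Log-Concave Models

Section 2.1 defines the models and the targets, Section 2.2 gives the lower bounds, and Section 2.3 shows that they are sharp. Proofs are in Appendix B.

### 2.1 Models and Targets

A family of nested orthogonal projectors amounts to a matrix $U\in O(d)$ and a partition of the coordinates of $y=Ux$ into consecutive blocks. We list the coordinates from coarse to fine.

**Definition 2.1.** A density $q$ belongs to $\mathcal C(J,h)$ if, for some $U\in O(d)$ and cuts $h=\ell_0<\dots<\ell_{J'}=d$ with $J'\le J$,
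$$q(x)=q(y_{\le h})\prod_{j=1}^{J'}q\big(y_{(\ell_{j-1},\ell_j]}\,\big|\,y_{\le\ell_{j-1}}\big),$$
where each conditional factor is log-concave for every value of its conditioning variables. The coarse density $q(y_{\le h})$ is arbitrary, and is absent if $h=0$.

By Prékopa's theorem, splitting a block preserves the log-concavity of the factors. Hence $\mathcal C(J,h)$ contains all CSLC models with $J$ factors and coarse dimension at most $h$. By Gram-Schmidt orthogonalization, it also contains those built on any invertible linear transform, such as biorthogonal wavelets.

**Definition 2.2.** A density $p\propto e^{-E}$ on $\mathbb R^d$ belongs to $\mathcal P(d,\kappa)$ if $E$ is $C^2$ and, for some $L>0$,
$$-L\,\mathrm{Id}\preceq\nabla^2E\preceq L\,\mathrm{Id},\qquad \tfrac1d\operatorname{Tr}\operatorname{Cov}(p)\le\kappa/L .$$

The constants involve the renewal function of the uniform distribution. For $t\ge0$, let $m(t)$ be the expected number of independent uniform variables on $[0,1]$ needed for their sum to exceed $t$. Set $m(t)=0$ for $t<0$. Conditioning on the first variable and applying Wald's identity give, respectively,
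$$m(t)=1+\int_{t-1}^t m(s)\,ds,\qquad 2t\le m(t)\le2t+2\qquad(t\ge0).\tag{1}$$
We write $m_J=m(J-1)$. Thus $m_1=1$, $m_2=e$, $m_3=e^2-e$, and $m_J\sim2J$.

### 2.2 Lower Bounds for All Projectors

For every $\varepsilon\in(0,1)$ there is a constant $C_\varepsilon$ such that the next two theorems hold whenever
$$d\ge C_\varepsilon,\qquad\kappa\ge C_\varepsilon,\qquad0\le h\le(1-\varepsilon)d.\tag{2}$$
No relation between $d$ and $\kappa$ is required.

**Theorem 2.1 (Kullback-Leibler error).** *Assume (2) and let $1\le J\le d-h$. There exists $p\in\mathcal P(d,\kappa)$ such that every $q\in\mathcal C(J,h)$ satisfies*
$$\mathrm{KL}(p\,\|\,q)\ge(1-\varepsilon)\,\frac{d-h}{2m_J}\,\log\kappa .$$

The left-hand side is the total learning error in the error decomposition of Guth et al. (2023). The bound holds with unlimited data and computation. Wavelet packets of fixed bandwidth have $J=O(\log d)$ factors. With that many factors, the worst-case error is $\Omega(d\log\kappa/\log d)$, even for the best projectors. A bounded error requires $J$ proportional to $d$.

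A large divergence could be caused by a rare event. The next theorem shows that the obstruction affects almost all samples and does not disappear with depth.

**Theorem 2.2 (Total variation error).** *Assume (2). There exists $p\in\mathcal P(d,\kappa)$ such that $\mathrm{TV}(p,q)\ge1-\varepsilon$ for every $J$ and every $q\in\mathcal C(J,h)$.*

### 2.3 Optimality of the Constant

**Proposition 2.3 (Matching upper bound).** *For all $0\le h<d$, $J\ge1$ and $p\in\mathcal P(d,\kappa)$, there exists $q\in\mathcal C(J,h)$, whose conditional factors are isotropic Gaussians, such that*
$$\mathrm{KL}(p\,\|\,q)\le\Big(\frac{d-h}{2m_J}+1\Big)\log\kappa .$$

This model is CSLC. Under (2), the upper and lower bounds differ by a factor at most $5/(1-\varepsilon)$ for all $J\le d-h$. If $\kappa\to\infty$ and $J/d\to0$, with $h/d$ bounded away from one, they give
$$\sup_{p\in\mathcal P(d,\kappa)}\ \inf_{q\in\mathcal C(J,h)}\mathrm{KL}(p\,\|\,q)=(1+o(1))\,\frac{d-h}{2m_J}\,\log\kappa .$$
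The proof of the proposition draws the projectors at random, independently of $p$. In this regime, neither adapted projectors nor non-Gaussian factors improve the worst case at first order.

With $J=d-h$, the proposition and the Bretagnolle-Huber inequality give a model with $\mathrm{TV}(p,q)\le1-\frac12\kappa^{-2}$. Theorem 2.2 therefore needs $\kappa$ to be large.

## 3. Mixtures That Collapse at a Hidden Scale

This section builds the targets and states four lemmas, proved in Appendix A. We fix $\varepsilon$, take $\delta>0$ small in terms of $\varepsilon$, and take $d$ and $\kappa$ large in terms of $\delta$. Constants in $O(\cdot)$ depend only on $\varepsilon$.

### 3.1 A Mixture with Bounded Hessian

Set
$$R=\sqrt{\kappa/80},\qquad\lambda=\log R,\qquad\xi=R^{-\delta d/4},$$
$$k_-=\max(h,\lceil2\delta d\rceil),\qquad k_+=\lfloor(1-2\delta)d\rfloor,\qquad n=k_+-k_- .$$
Then $n=(1-O(\delta))(d-h)$, and $\xi$ decays faster than any power of $d\lambda$. We write $\gamma$ and $\gamma_R$ for the densities of $\mathcal N(0,\mathrm{Id})$ and $\mathcal N(0,R^2\mathrm{Id})$ in any dimension.

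The weights are determined by a random variable $\tau$, chosen later, with values in
$$[(k_--\delta d)\lambda,\ (k_++\delta d)\lambda]\subset[\delta d\lambda,\ (1-\delta)d\lambda].\tag{3}$$
For each integer $t$, create $\lceil e^t\,\mathbb P(\lfloor\tau\rfloor=t)\rceil$ components of weight $e^{-t}$. Call the weights $\omega_1,\dots,\omega_N$. Rounding adds at most $e^{-t}$ to the mass of level $t$. Hence, for every set $\mathcal T$ of integers,
$$0\le\sum_{i:\,-\log\omega_i\in\mathcal T}\omega_i-\mathbb P(\lfloor\tau\rfloor\in\mathcal T)\le\xi .\tag{4}$$
We also have $N\le2R^{(1-\delta)d}$ and $\max_i\omega_i\le3\xi^4$.

Draw independent centers $c_i\sim\mathcal N(0,(R^2-1)\mathrm{Id})$ and let
$$f_\circ=\delta\gamma_R+\sum_{i=1}^N\omega_i\,\gamma(\cdot-c_i).$$
We call the first term the background and the others spikes. The Hessian of $\log f_\circ$ is large where two components meet. An envelope in the manner of Lasry and Lions (1986) corrects this while adding almost no mass.

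**Lemma 3.1 (Regularization).** *With probability at least $1/2$ over the centers, there is a smooth $f\ge f_\circ$ such that*
$$-8\,\mathrm{Id}\preceq-\nabla^2\log f\preceq\mathrm{Id},\qquad\int(f-f_\circ)\le\xi,\qquad\int|x|^2f\le10R^2d .$$

Our target is $p=f/Z$, where $Z=\int f\in[1,1+2\delta]$. It belongs to $\mathcal P(d,\kappa)$ with $L=8$.

### 3.2 Conditional Distributions in an Arbitrary Basis

Fix $U\in O(d)$ and $k<d$. For $y\in\mathbb R^k$, define
$$a_i(y)=\omega_i\,\frac{\gamma(y-(Uc_i)_{\le k})}{\gamma_R(y)},\qquad A=a_*+\sum_{i=1}^Na_i ,$$
where $\gamma_Ra_*$ is the marginal of $f-f_\circ$ on the first $k$ coordinates of $Ux$. The corresponding marginal of $p$ is $p_k=\gamma_R\,(\delta+A)/Z$. The conditional density $\nu$ of the next $b$ coordinates satisfies
$$\nu\ge\frac{\delta\gamma_R+\sum_ia_i(y)\,\gamma\big(\cdot-(Uc_i)_{(k,k+b]}\big)}{\delta+A(y)}.\tag{5}$$

We need to count the spikes of a given weight on the set where the background still has substantial mass. Let $\chi$ equal $1$ on $[0,2/\delta]$, vanish on $[4/\delta,\infty)$, and be affine in between. A *test* is a triple $(k,w,\zeta)$, where $w:\mathbb R\to[0,d\lambda]$ is $1$-Lipschitz and $\zeta\in(0,\infty]$. Its value is
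$$F(U)=\int_{\mathbb R^k}\gamma_R\,\chi(A)\min(\zeta,A_w),\qquad A_w=\sum_{i=1}^Na_i\,w(\log a_i).$$
Let $F_\circ(U)$ be the same quantity with $a_*$ replaced by $0$. Its expectation $\bar F$ over the centers does not depend on $U$.

**Lemma 3.2 (Uniformity over bases).** *Given at most $d^2$ tests, there are centers for which the conclusion of Lemma 3.1 holds and each test satisfies $F(U)\ge\bar F-\delta/d$ for all $U\in O(d)$.*

The proof uses the doubly exponential concentration of large random codebooks, as in Cuff (2016).

### 3.3 Log-Concave Factors and Spikes

A log-concave density that is tall enough to fit a spike must be extremely small on half of the background.

**Lemma 3.3.** *Let $g$ be a log-concave density on $\mathbb R^b$, and write $\sup g=e^{bu}R^{-b}$.*

*(a) If $e^u\ge3$, then $g<e^{-be^u/3}\sup g$ on a set of $\gamma_R$-measure at least $1/2$.*

*(b) If $\nu\ge\pi_0\gamma_R$ is a density and $\pi_0>0$, then, for a constant $C$ depending only on $\pi_0$,*
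$$\mathrm{KL}(\nu\,\|\,g)\ge\int\nu\,\big(\log(R^b\nu)-Cb\big)_+ .$$

### 3.4 Choosing the Time of Collapse

Along a sample from spike $i$, $\log a_i$ starts at $\log\omega_i$ and gains about $\lambda$ per coordinate. The collapse thus occurs near coordinate $\tau/\lambda$, and the model pays until its next cut. Choosing $\tau$ against the cuts is the inspection game solved by Diamond (1982). We include a proof of the form we need.

For cuts $0=t_0<\dots<t_{J'}=1$ with $J'\le J$, define the delay of $t\in[0,1)$ by $D(t)=\min\{t_j:t_j>t\}-t$.

**Lemma 3.4 (Inspection game).**

*(a) There are random cuts such that $\mathbb E D(t)\le1/m_J$ for every $t\in[0,1)$.*

*(b) There is a random $T\in[0,1)$ such that $\mathbb ED(T)\ge1/m_J$ for every choice of cuts.*

## 4. Discussion

We determined the worst-case approximation error of conditionally log-concave models on targets with bounded Hessian, for large $d$ and $\kappa$ and a coarse dimension at most $(1-\varepsilon)d$. Smoothness and a free choice of projectors do not yield an accurate factorization in total variation. Further structure is needed, such as the dominant kinetic energy used by Guth et al. (2023).

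Our targets have exponentially many components, and the lower bounds make no claim about the $\varphi^4$ model or other particular fields. They allow the projectors to depend on $p$, but not on the coarse values already sampled. They also do not cover latent variables. Whether sample-dependent projectors can escape Theorem 2.2 remains open.

## A. Proofs of Section 3

### A.1 Proof of Lemma 3.1

Let $\phi_0=\delta\gamma_R$, $\phi_i=\omega_i\gamma(\cdot-c_i)$, $\eta_i=\nabla\log\phi_i$ and $u=\log f_\circ$. Each $\log\phi_i+|x|^2/2$ is convex, so $u+|x|^2/2$ is convex. Define
$$\tilde u(x)=\sup_\Xi\ \mathbb E\big[u(x+\Xi)-4|\Xi|^2\big]\ \ge u(x),$$
where $\Xi$ ranges over centered random vectors with finite support. The function $\tilde u+|x|^2/2$ is a supremum of convex functions, hence convex. The function $\tilde u-4|x|^2$ is the concave envelope of $u-4|x|^2$, hence concave.

Log-concavity gives $\phi_i(x+z)\le\phi_i(x)e^{\langle\eta_i(x),z\rangle}$. For any vector $\eta$, we also have $\langle\eta_i-\eta,z\rangle\le4|z|^2+|\eta_i-\eta|^2/16$. Since $\mathbb E\langle\eta,\Xi\rangle=0$, it follows that
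$$e^{\tilde u(x)}\le\sum_{i=0}^N\phi_i(x)\,e^{|\eta_i(x)-\eta|^2/16}\qquad\text{for every }\eta.\tag{6}$$

*Added mass.* Take $\eta=\eta_j(x)$, where $j$ maximizes $\phi_j(x)$. Then $\phi_i\le\sqrt{\phi_i\phi_j}$ at $x$, so
$$e^{\tilde u}-f_\circ\le\sum_{0\le i<j\le N}\sigma_i\sigma_j,\qquad\sigma_i=\sqrt{\phi_i}\;e^{|\eta_i|^2/8}.$$
We have $\sigma_0\le(2\pi)^{-d/4}R^{-d/2}$. For $i\ge1$, a Gaussian integral and the bound on the density of $c_i$ give
$$\int\sigma_i=\sqrt{\omega_i}\,(2\pi)^{d/4}2^d,\qquad\mathbb E\sigma_i(x)\le\sqrt{\omega_i}\,(2\pi)^{-d/4}2^d(R^2-1)^{-d/2}.$$
By Cauchy-Schwarz, $s=\sum_i\sqrt{\omega_i}\le2R^{(1-\delta)d/2}$. The centers are independent, so with $C$ denoting absolute constants,
$$\mathbb E\int(e^{\tilde u}-f_\circ)\le s\,2^dR^{-d/2}+s^2\,4^d(R^2-1)^{-d/2}\le C^d\xi^2 .$$

*Second moment.* Taking $\eta=0$ in (6) bounds $e^{\tilde u}$ by $(8/7)^{d/2}$ times the mixture $f_\circ$ with all variances multiplied by $8/7$. Hence $\mathbb E\int|x|^4e^{\tilde u}\le C^dR^4$, and Cauchy-Schwarz gives
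$$\mathbb E\int|x|^2(e^{\tilde u}-f_\circ)\le C^d\xi R^2 .$$
Moreover $\mathbb E\int|x|^2f_\circ\le2R^2d$, and $C^d\xi\le1/100$ for large $R$. By Markov's inequality, with probability at least $1/2$,
$$\int(e^{\tilde u}-f_\circ)\le\xi/2\quad\text{and}\quad\int|x|^2e^{\tilde u}\le9R^2d .$$

*Smoothing.* Convolve $\tilde u$ with an even smooth probability density supported in a ball of radius $r$, and add $r^2/2$. Call the result $\log f$. The two convexity properties of $\tilde u$ give the Hessian bounds, as well as $\tilde u\le\log f\le\tilde u+5r^2$. A small enough $r$ concludes the proof. ∎

### A.2 Proof of Lemma 3.2

The map $a\mapsto a\,w(\log a)$ is $(d\lambda+1)$-Lipschitz and bounded by $d\lambda\,a$. The cutoff $\chi$ is $\delta/2$-Lipschitz and vanishes beyond $4/\delta$. Therefore $\chi(A)\min(\zeta,A_w)$ is a $4d\lambda$-Lipschitz function of $(a_*,a_1,\dots,a_N)$ in the $\ell^1$ norm. We use this three times.

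First, $\int\gamma_Ra_i=\omega_i$, so changing $c_i$ changes $F_\circ(U)$ by at most $8d\lambda\,\omega_i$. Since $\sum_i\omega_i^2\le6\xi^4$, McDiarmid's inequality gives, for fixed $U$,
$$\mathbb P\big(F_\circ(U)<\bar F-d\lambda\xi\big)\le\exp(-\xi^{-2}/192).$$
Take a net of $O(d)$ of radius $\xi/(R\sqrt d)$ in operator norm, with at most $(3R\sqrt d/\xi)^{d^2}=e^{O((d\lambda)^3)}$ points. Because $\xi^{-2}=e^{\delta d\lambda/2}$, a union bound shows that $F_\circ\ge\bar F-d\lambda\xi$ on the net, for all tests, with probability greater than $1/2$. Fix centers for which this and Lemma 3.1 both hold.

Second, $\sum_i\omega_i|c_i|^2\le\int|x|^2f$, so $\sum_i\omega_i|c_i|\le5R\sqrt d$. Using $\|\gamma(\cdot-z)-\gamma(\cdot-z')\|_1\le|z-z'|$, we get
$$|F_\circ(U)-F_\circ(U')|\le20\,d\lambda\,R\sqrt d\,\|U-U'\| .$$

Third, $\int\gamma_Ra_*\le\xi$, so $|F-F_\circ|\le4d\lambda\xi$.

Together these give $F(U)\ge\bar F-25d\lambda\xi\ge\bar F-\delta/d$ for all $U$. ∎

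### A.3 Proof of Lemma 3.3

Take $g$ upper semicontinuous, and let $W=\log(\sup g/g)$. This is a convex function with minimum $0$.

(a) The set $\{W\le b\}$ has volume at most $e^b/\sup g$. By convexity, $\{W\le be^u/3\}$ is contained in its dilation by $e^u/3$ about a minimizer, and so has volume at most $(eR/3)^b$. Its $\gamma_R$-measure is at most $(e/(3\sqrt{2\pi}))^b\le1/2$.

(b) Let $\Lambda=\log(R^b\nu)$. Since $\log r-1+1/r\ge(\log r-1)_+$ for $r>0$,
$$\mathrm{KL}(\nu\,\|\,g)=\int\nu\Big(\log\frac\nu g-1+\frac g\nu\Big)\ge\int\nu\,(\Lambda+W-bu-1)_+ .$$
Choose $u_0\ge\log3$ such that $\pi_0e^u/6\ge u+3$ for all $u\ge u_0$. If $u\le u_0$, the claim holds with $C=u_0+1$.

Suppose $u>u_0$. The function $(\Lambda+W)_+-\Lambda_+$ is nonnegative and at least $W-\Lambda_-$. Hence
$$\mathrm{KL}(\nu\,\|\,g)\ge\int\nu\Lambda_++\pi_0\int\gamma_R(W-\Lambda_-)-bu-1 .$$
Part (a) gives $\int\gamma_RW\ge be^u/6$. The assumption $\nu\ge\pi_0\gamma_R$ gives
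$$\pi_0\int\gamma_R\Lambda_-\le\pi_0\log\frac1{\pi_0}+\frac b2\log(2\pi e)\le2b .$$
By the choice of $u_0$, we obtain $\mathrm{KL}(\nu\,\|\,g)\ge\int\nu\Lambda_+$. ∎

### A.4 Proof of Lemma 3.4

For $J=1$, take $T=0$. Otherwise let $K=J-1$ and $v=1/m(K)$. Parametrize $[0,1-v]$ by $t=1-v\,m(s)$ with $s\in[0,K]$. Negative parameters correspond to $t=1$.

(a) Place the interior cuts at parameters $V,V+1,\dots,V+K-1$, with $V$ uniform on $(0,1)$. The cut that follows the point of parameter $s$ has parameter $s-V'$, with $V'$ uniform on $(0,1)$. By (1), the expected delay is $v\,(m(s)-\int_{s-1}^sm)=v$. For $t>1-v$, the delay is less than $v$.

(b) Let $\alpha$ be the measure on $[0,K]$ with $\alpha[0,s]=m(s)$, and let $\beta$ be its image under $s\mapsto K-s$. Let the parameter of $T$ have law $v\beta$. Then $T<1-v$ almost surely, so moving a cut from $(1-v,1)$ to $1-v$ does not increase $D(T)$. We may thus assume that the interior cuts have parameters $x_j\in[0,K)$. There are at most $K$ of them.

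Let $N(s,s')$ count the $x_j$ in $[s,s')$. The delay at parameter $s'$ is $v\,\alpha\{s\le s':N(s,s')=0\}$. Therefore
$$\mathbb ED(T)=v^2\iint_{s\le s'}\mathbf 1_{N=0}\,d\alpha(s)\,d\beta(s')\ge v^2\iint_{0\le s'-s\le1}(1-N)\,d\alpha(s)\,d\beta(s').\tag{7}$$
The right-hand side equals $v^2(M-\sum_jW(x_j))$, where $M$ does not depend on the cuts and
$$W(x)=(\alpha\otimes\beta)\{s\le x<s'\le s+1\}.$$
The function $W$ is absolutely continuous on $[0,K)$. By (1), $\alpha[x-1,x)=m'(x)$ and $\beta(x,x+1]=m'(K-x)$ almost everywhere. Hence
$$W'(x)=m'(x)\,\beta(x,x+1]-m'(K-x)\,\alpha[x-1,x)=0 .$$
So $W$ is a nonnegative constant, and $\mathbb ED(T)\ge v^2(M-KW)$ for all cuts. For the cuts of part (a), (7) is an equality. Averaging over $V$ then shows that $v^2(M-KW)=v$. ∎

## B. Proofs of Section 2

Both lower bounds use the following expression for $\bar F$. Let $G$ be standard Gaussian in $\mathbb R^k$. Given $c_i$, the vector $Y=(Uc_i)_{\le k}+G$ has density $\gamma_Ra_i/\omega_i$. Hence
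$$\bar F=\sum_i\omega_i\,\mathbb E\big[w(\log a_i)\,\chi(A)\min(1,\zeta/A_w)\big],\tag{8}$$
where the $i$-th term is evaluated at this $Y$, with $a_*=0$. We record two facts.

**(F1)** Given $(c_i,G)$, each $a_j(Y)$ with $j\ne i$ has mean $\omega_j$. By Markov's inequality, if $a_i(Y)\le1$ then $\chi(A)=1$ with conditional probability at least $1-2\delta$.

**(F2)** We have $\log a_i(Y)=\log\omega_i+S$, where $S=k\lambda-|G|^2/2+|Y|^2/(2R^2)$. The law of $S$ does not depend on $i$. Its mean is $k\lambda$ and its variance is at most $2k$. Thus $|S-k\lambda|\le\delta d\lambda/2$ with probability at least $1-\delta$. We call such values of $S$ *typical*.

Below, $S$ and $\tau$ are taken independent.

### B.1 Proof of Theorem 2.1

For each pair with $k_-\le k<k+b\le k_+$, let $F_{k,b}$ be the value of the test with $\zeta=\infty$ and
$$w(s)=\min\big(B,(B+s)_+\big),\qquad B=(1-\delta)b\lambda .$$
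Choose the centers by Lemma 3.2, for the law of $\tau$ specified below.

Let $q\in\mathcal C(J,h)$ have basis $U$. After splitting its blocks at $k_-$ and $k_+$, at most $J$ blocks $(k_j,k_j+b_j]$ partition $(k_-,k_+]$.

*Error of one block.* Consider a block $(k,k+b]$ and $y\in\mathbb R^k$ with $A(y)\le4/\delta$. In (5), the background has weight at least $\delta^2/5$, and spike $i$ has weight $\pi_i=a_i/(\delta+A)\ge\delta a_i/5$. Apply Lemma 3.3(b), bound $\nu$ from below by (5), and use Jensen's inequality within each spike. For large $R$,
$$\mathrm{KL}\big(\nu\,\|\,q(\cdot|y)\big)\ge\sum_i\pi_i\Big(\log\pi_i+b\lambda-\frac b2\log(2\pi e)-Cb\Big)_+\ge\sum_i\pi_i\,w(\log a_i).$$
We integrate this against $p_k\,\chi(A)$ and use $p_k\pi_i=\gamma_Ra_i/Z$. The chain rule and Lemma 3.2 give
$$\mathrm{KL}(p\,\|\,q)\ge\frac1Z\sum_jF_{k_j,b_j}(U)\ge\frac1Z\sum_j\Big(\bar F_{k_j,b_j}-\frac\delta d\Big).\tag{9}$$
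Put $z=\tau-S$, so that $-z\le S-\lfloor\tau\rfloor\le1-z$. By (8), (F1) and (4),
$$\bar F_{k,b}\ge(1-2\delta)\,\mathbb E\big[(B-z)_+\mathbf 1_{z\ge1}\big].\tag{10}$$

*Case $J\ge2/\varepsilon$.* Let $\tau$ be uniform on the first interval in (3), whose length is $H=(n+2\delta d)\lambda$. Given a typical $S$, the variable $z$ has density $1/H$ on $[0,b\lambda]$. Hence
$$\bar F_{k,b}\ge(1-3\delta)\frac{(B-1)^2}{2H}\ge(1-O(\delta))\frac{b^2\lambda}{2n}.$$
The term $\delta/d$ in (9) is absorbed in the factor $1-O(\delta)$. Since $\sum_jb_j^2\ge n^2/J$, and $m_J\ge2(J-1)$ by (1),
$$\mathrm{KL}(p\,\|\,q)\ge(1-O(\delta))\frac{n\lambda}{2J}\ge(1-O(\delta))\Big(1-\frac\varepsilon2\Big)\frac{n\lambda}{m_J}.$$

*Case $J<2/\varepsilon$.* Take $T$ from Lemma 3.4(b), and set $\theta=k_-+nT$ and $\tau=(\theta+\delta d)\lambda$. If $\theta\in[k,k+b)$ and $S$ is typical, then
$$z\ge1\quad\text{and}\quad B-z\ge(k+b-\theta-3\delta d)\lambda .$$
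Here $k+b-\theta=nD(T)$, for the cuts of $q$ rescaled from $[k_-,k_+]$ to $[0,1]$. Summing (10) over the blocks gives
$$\sum_j\bar F_{k_j,b_j}\ge(1-3\delta)\Big(\frac n{m_J}-3\delta d\Big)\lambda .$$
Since $m_J\le2J\le4/\varepsilon$, (9) yields $\mathrm{KL}(p\,\|\,q)\ge(1-O(\delta))\,n\lambda/m_J$.

In both cases $n\lambda\ge(1-O(\delta))\frac{d-h}2\log\kappa$. Taking $\delta$ small proves the theorem. ∎

### B.2 Proof of Theorem 2.2

Let $\tau$ be uniform as above. For $k_-\le k<k_+$, let $F_k$ be the value of the test with $\zeta=\delta^4$ and
$$w(s)=\min\big(1,\ (s+(1-\delta)\lambda)_+,\ (-s-\delta\lambda)_+\big).$$
This test selects the spikes with $R^{-1+\delta}\le a_i\le R^{-\delta}$. Choose the centers by Lemma 3.2.

*Value of the tests.* Consider the $i$-th term of (8) and condition on $(c_i,G)$. The ratios $a_j/\omega_j$ with $j\neq i$ have a common law with mean one. By (4), their expected contribution to $A_w$ is at most
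$$\sup_s\sum_j\omega_j\,w(\log\omega_j+s)\le\frac{\lambda+1}H+\xi\le\frac3n .$$
Spike $i$ contributes at most $R^{-\delta}\le\zeta/2$. For large $d$, we therefore have $A_w\le\zeta$ with conditional probability at least $1-\delta$.

Next, $w(S-\lfloor\tau\rfloor)=1$ whenever $\delta\lambda+2\le\tau-S\le(1-\delta)\lambda-1$. With (F1), (F2) and (4), this gives $\bar F_k\ge(1-O(\delta))/n$. Hence
$$\sum_kF_k(U)\ge1-O(\delta)\qquad\text{for all }U.\tag{11}$$

Now fix $q$ with basis $U$, and split its blocks into single coordinates. On pasts of zero $q$-density, choose any log-concave conditionals. Let $Y=UX$ with $X\sim p$. We generate $X$ by first choosing a label: the background, the remainder $f-f_\circ$, or a spike. If the label is spike $I$, then $Y=Uc_I+G$ with $G$ standard Gaussian. *Step $k$* reveals $Y_{k+1}$, and we consider only $k_-\le k<k_+$.

*A collapse occurs with high probability.* If the label is a spike, *mark* step $k$ using an independent coin, with probability
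$$w(\log a_I)\,\chi(A)\min(1,\zeta/A_w)$$
evaluated at $Y_{\le k}$. Spike $i$ has posterior probability $a_i/(\delta+A)$, so
$$\mathbb P(k\text{ marked}\mid Y_{\le k})\le\zeta/\delta=\delta^3,\qquad\mathbb P(k\text{ marked})=F_k(U)/Z .\tag{12}$$
Call a marked step *calm* if $\sum_{l=1}^jG_{k+l}^2\le\delta\lambda j/2$ for all $1\le j\le d-k$. These variables are independent of the mark. By a Chernoff bound, a marked step is calm with probability at least $1-\sum_{j\ge1}(\sqrt2\,e^{-\delta\lambda/8})^j\ge1-\delta$.

Revealing coordinate $l$ increases $\log a_I$ by at least $\lambda-G_l^2/2$. After a calm marked step, $a_I$ thus stays above $1$ and no later step is marked. There is therefore at most one calm marked step. By (11) and (12), there is one with probability $1-O(\delta)$.

*The model fails at some step.* Say that step $k$ *fails* if
$$q(Y_{k+1}|Y_{\le k})\le\delta^2\,p(Y_{k+1}|Y_{\le k}).$$
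Say that it is *narrow* if $A\le4/\delta$ and $\sup q(\cdot|Y_{\le k})>R^{\delta/2-1}$.

At a narrow step, Lemma 3.3(a) applies with $u>\delta\lambda/2$. On a set of $\gamma_R$-measure at least $1/4$, we then have both $q(t|Y_{\le k})\le e^{u-e^u/3}/R$ and $|t|\le2R$. By (5), $p(\cdot|Y_{\le k})\ge\delta^2\gamma_R/5$. For large $R$, the step fails on this set, so a narrow step fails with conditional probability at least $\delta^2/20$.

Let $\mathcal N_k$ be the event that step $k$ is narrow and no earlier step has failed. It is determined by $Y_{\le k}$. There is at most one first failure, so $\sum_k\mathbb P(\mathcal N_k)\le20/\delta^2$. By (12),
$$\sum_k\mathbb P(\mathcal N_k\text{ and }k\text{ marked})\le20\delta .$$
With probability $1-O(\delta)$, there is thus a calm marked step $k$ which either follows a failure or is not narrow. Suppose it is not narrow. The mark forces $A\le4/\delta$, so $q(Y_{k+1}|Y_{\le k})\le R^{\delta/2-1}$, whereas (5) gives
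$$p(Y_{k+1}|Y_{\le k})\ge\frac\delta5\,a_I\,\gamma(G_{k+1})\ge\frac{\delta}{5\sqrt{2\pi}}\,R^{3\delta/4-1}.$$
For large $R$, step $k$ fails. In all, some step fails with probability $1-O(\delta)$.

*Conclusion.* Under $p$, the ratios of marginals $M_k=q_k(Y_{\le k})/p_k(Y_{\le k})$ form a nonnegative martingale of mean one. Hence $\max_kM_k\le1/\delta$ with probability at least $1-\delta$. On this event, a failure at step $k$ gives $M_{k+1}\le\delta$. The event $\mathcal E=\{\min_kM_k\le\delta\}$ therefore has $p(\mathcal E)\ge1-O(\delta)$. Decomposing it according to the first $k$ with $M_k\le\delta$ gives $q(\mathcal E)\le\delta$. Thus $\mathrm{TV}(p,q)\ge1-O(\delta)$. ∎

### B.3 Proof of Proposition 2.3

We use the following inequality, proved at the end. Let $\Phi$ be the standard normal distribution function, and let $\iota=\gamma\circ\Phi^{-1}$.

**Lemma B.1.** *Let $X\in\mathbb R^r$, $r\ge2$, have a density and a finite second moment, and let $\theta$ be an independent uniform unit vector. Given $\theta$, let $f_\theta$ and $F_\theta$ be the density and distribution function of $Y=\langle\theta,X\rangle$. With $V=\frac1r\operatorname{Tr}\operatorname{Cov}(X)$ and $V'=\frac1{r-1}\operatorname{Tr}\operatorname{Cov}(X|\theta,Y)$,*
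$$\mathbb E\Big[V'\,\frac{f_\theta(Y)}{\iota(F_\theta(Y))}\Big]\le\sqrt V .$$

Let $X\sim p$, let $U$ be an independent Haar matrix, and put $Y=UX$. For $0\le k<d$, define
$$V_k=\frac{\operatorname{Tr}\operatorname{Cov}(X\,|\,U,Y_{\le k})}{d-k},\qquad s_k=\tfrac12\,\mathbb E\log(2\pi eV_k).$$
Let $e_k$ be the differential entropy of $Y_{k+1}$ given $(U,Y_{\le k})$. The covariance in $V_k$ depends only on $Y_{\le k}$ and the first $k$ rows of $U$. Averaged over the other rows, the conditional variance of each later coordinate equals $V_k$. Since Gaussians maximize entropy, $e_k\le s_k$.

Integration by parts against a cutoff gives $\mathbb E|\nabla E(X)|^2\le Ld$. Marginalization decreases Fisher information, so the conditional law of $Y_{k+1}$ has mean Fisher information at most $L$. Stam's inequality states that a density on $\mathbb R$ with Fisher information $I$ has entropy at least $\frac12\log(2\pi e/I)$. With Jensen's inequality,
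$$s_k\ge e_k\ge e_*:=\tfrac12\log(2\pi e/L),\qquad s_0-e_*\le\tfrac12\log\kappa .$$
In particular, all these quantities are finite.

For $k\le d-2$, apply Lemma B.1 to the law of $X$ given $Y_{\le k}$ and the first $k$ rows, with $\theta$ the next row. Since $-\int_0^1\log\iota=\frac12\log(2\pi e)$, Jensen's inequality gives $2s_{k+1}-s_k\le e_k$, that is,
$$0\le s_k-e_k\le2(s_k-s_{k+1}).$$
So $s_k$ is nonincreasing, and
$$\sum_{k<d}(s_k-e_k)\le2(s_0-s_{d-1})+(s_{d-1}-e_*)\le\log\kappa .\tag{13}$$

Let $q$ have the exact coarse marginal. On each block $(k,k+b]$, let its factor be Gaussian, with the true conditional mean and covariance $V_k\mathrm{Id}$. The mean cross-entropy of this factor is $bs_k$. Writing $\ell(i)$ for the first cut greater than or equal to $i$, we obtain
$$\mathbb E_U\mathrm{KL}(p\,\|\,q)=\sum_{k=h}^{d-1}(s_k-e_k)+\sum_{i=h+1}^{d-1}(s_{i-1}-s_i)\,(\ell(i)-i).$$
The second sum is the error of a step approximation to $(s_k)$, as in analyses of masked diffusion schedules (Chen et al., 2025; Lavenant and Zanella, 2025).

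Take the cuts $h+\lfloor(d-h)t_j\rfloor$, with $t_j$ from Lemma 3.4(a). Then $\ell(i)-i\le(d-h)\,D\big(\frac{i-h}{d-h}\big)$, so the second sum has mean at most
$$\frac{d-h}{m_J}\,(s_0-e_*)\le\frac{d-h}{2m_J}\log\kappa .$$
Together with (13), this proves the bound on average, and hence for some basis and some cuts. ∎

*Proof of Lemma B.1.* Suppose first that $X$ is a centered finite mixture of nondegenerate Gaussians. For $a\ne0$, let $Q_a$ be the quantile function of $\langle a,X\rangle$. For $u\in(0,1)$, define
$$H_u(a)=\int_u^1Q_a(s)\,ds=\min_y\big\{(1-u)y+\mathbb E(\langle a,X\rangle-y)_+\big\}.$$
The minimum is attained at $y=Q_a(u)$. The expression in braces is smooth. Its second derivatives in $(y,y)$, $(a,y)$ and $(a,a)$ are
$$f_a(y),\qquad-f_a(y)\,\mathbb E[X\,|\,\langle a,X\rangle=y],\qquad f_a(y)\,\mathbb E[XX^{\mathrm T}|\,\langle a,X\rangle=y].$$
Taking the Schur complement gives a formula that is classical for floating bodies:
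$$\nabla^2H_u(a)=f_a(y)\operatorname{Cov}(X\,|\,\langle a,X\rangle=y)\qquad\text{at }y=Q_a(u).$$
The function $H_u$ is homogeneous of degree one, so the spherical mean of $\Delta H_u$ is $r-1$ times that of $H_u$. Therefore
$$\mathbb E\big[V'f_\theta(Y)\,\big|\,F_\theta(Y)=u\big]=\mathbb E_\theta H_u(\theta).$$
Multiply by $1/\iota(u)=(\Phi^{-1})'(u)$ and integrate by parts. The boundary terms vanish because $X$ is centered and square integrable. Cauchy-Schwarz then gives
$$\mathbb E\Big[V'\frac{f_\theta(Y)}{\iota(F_\theta(Y))}\Big]=\mathbb E_\theta\int_0^1Q_\theta(u)\,\Phi^{-1}(u)\,du\le\sqrt V .$$

Both sides are translation invariant, so the centering can be dropped. A general density is a limit of finite Gaussian mixtures in $L^1((1+|x|^2)dx)$. Their integrals against $1$, $x$ and $|x|^2$ over the hyperplanes $\langle\theta,x\rangle=y$ converge in $L^1(d\theta\,dy)$, hence almost everywhere along a subsequence. The distribution functions converge uniformly, and $V$ converges. Fatou's lemma concludes the proof. ∎
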